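# A short proof of strong convergence for the inertial Tseng extragradient method with self-adaptive step size

Claude

*Autonomous unpublished manuscript*

**Abstract:** Alakoya, Jolaoso, and Mewomo proved that an inertial viscosity form of Tseng's method, with a self-adaptive step size and one projection onto the feasible set, converges strongly for solvable monotone Lipschitz variational inequalities in real Hilbert spaces. The viscosity parameters are assumed to tend to zero with divergent sum, and the inertial displacement to be of smaller order. We give a short, self-contained proof under the same hypotheses. It rests on one estimate for the unsquared distance to the limit and needs neither a preliminary proof of boundedness nor a lemma on real sequences. We also show by an example that their companion statement for projections onto half-spaces is false, and we prove it under an additional sign condition.

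**Keywords:** Tseng's method, viscosity approximation, inertia, monotone variational inequality, strong convergence

**MSC 2020:** 65K15, 47J25, 47H05

## 1 Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $A:H\to H$ is monotone and $L$-Lipschitz continuous. The variational inequality problem asks for a point $x\in C$ with

$$\langle Ax,q-x\rangle\ge 0,\quad \forall\, q\in C. \tag{1}$$

We write $S=VI(C,A)$ for the set of such points and $P_C$ for the metric projection onto $C$.

Korpelevich's extragradient method [2] solves (1) with two projections per step. Tseng [3] replaced the second projection by an explicit correction:

$$y_n=P_C(x_n-\lambda Ax_n),\qquad x_{n+1}=y_n+\lambda(Ax_n-Ay_n),\qquad 0<\lambda<1/L. \tag{2}$$

In general, this gives only weak convergence. Yang and Liu [5] obtained strong convergence by adding Moudafi's viscosity step [4], and they chose the step size without knowledge of $L$. Thong, Vinh, and Cho [6] combined viscosity and inertia with a fixed step size. Alakoya, Jolaoso, and Mewomo [1] brought these features together in Algorithm 3.1 below. Their main theorem [1, Theorem 3.7] is its strong convergence.

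The direct proofs of such theorems known to us have four stages after Tseng's basic estimate. One proves that the iterates are bounded, bounds the residual by a difference of squared distances, derives a recursion for these squared distances, and applies a lemma on real sequences. In [1], the last stage uses the lemma of Saejung and Yotkaew [10]. Tan, Fan, and Li [9] treat a Mann-type variant in two cases, using the lemmas of Xu [7] and Maingé [8]. There are also general theorems for sequences of quasinonexpansive mappings [11]. These allow short deductions of related results [12], with the convergence argument left inside the cited theorem.

In this note, we replace the four stages by one. Let $p$ be the expected limit and $\beta_n$ the viscosity parameter. We show directly that for each $\varepsilon>0$ there is $\delta>0$ such that

$$\|x_{n+1}-p\|\le\max\{\varepsilon,\ \|x_n-p\|-\delta\beta_n\}\quad\text{for all large } n. \tag{3}$$

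Since $\sum\beta_n=\infty$, convergence follows at once. At the indices where (3) fails, a single inequality gives boundedness, a vanishing residual, and a contradiction.

Several ingredients are borrowed. Lemma 3.2 consists of the step size argument of [5] and the estimate of [3], arranged as in the hybrid proximal extragradient framework [18]. The idea of examining only indices at which the distance fails to decrease is due to Maingé [8] and was refined in [10]; these are the closest antecedents of our argument. Descent outside a ball is a classical device for diminishing step sizes. It is used in Euclidean space in [13,14], where boundedness is proved separately. Measuring progress by a difference of unsquared norms goes back to Bruck and Reich [15]; see also [12, Lemma 5.4]. Dividing a residual by $\beta_n$ is likewise a known device for Halpern-type methods. Our contribution is to combine these ideas in inequality (12), which makes the separate stages unnecessary.

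The paper [1] also states a convergence theorem for a variant that projects onto half-spaces [1, Theorem 3.13]. That statement is false, as Section 4 shows. Theorem 3.6 proves it under an additional sign condition.

## 2 Preliminaries

The symbols $\to$ and $\rightharpoonup$ denote strong and weak convergence. Besides Banach's contraction principle, we use only the following textbook facts [16]. Bounded sequences in $H$ have weakly convergent subsequences, and closed convex sets are weakly closed. If $K\subset H$ is nonempty, closed, and convex, then $P_K$ is nonexpansive and

$$\langle x-P_Kx,\ q-P_Kx\rangle\le0,\quad\forall\, x\in H,\ q\in K. \tag{4}$$

**Lemma 2.1** (Minty [17]). *If $A$ is monotone and continuous, then*

$$S=\{y\in C:\ \langle Aq,y-q\rangle\le0\ \text{ for all } q\in C\}. \tag{5}$$

*In particular, $S$ is closed and convex.*

**Proof.** If $y\in S$ and $q\in C$, then $\langle Aq,y-q\rangle\le\langle Ay,y-q\rangle\le0$. Conversely, let $y$ belong to the right-hand side of (5). Replace $q$ by $y+t(q-y)$ with $0<t\le1$, divide by $t$, and let $t\to0$. This gives $\langle Ay,y-q\rangle\le0$. □

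## 3 Main results

The hypotheses are those of [1]:

(A1) $S\neq\varnothing$.

(A2) $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y\in H$.

(A3) There is $L>0$ such that $\|Ax-Ay\|\le L\|x-y\|$ for all $x,y\in H$.

The map $f:H\to H$ is a contraction with constant $k\in[0,1)$. The parameters $\alpha_n\ge0$ and $\beta_n\in(0,1)$ satisfy

$$\beta_n\to0,\qquad\sum_{n=1}^\infty\beta_n=\infty,\qquad e_n:=\frac{\alpha_n}{\beta_n}\|x_n-x_{n-1}\|\to0. \tag{6}$$

The upper bound on $\alpha_n$ imposed in [1] will not be needed.

By Lemma 2.1, $P_S\circ f$ is a well-defined contraction. Let $p$ be its unique fixed point and put $g=f(p)-p$. Then $p\in S$, and (4) gives

$$\langle g,y-p\rangle\le0,\quad\forall\, y\in S. \tag{7}$$

**Algorithm 3.1** ([1]).

**Step 0.** Choose $x_0,x_1\in H$, an initial step size $\lambda_1>0$, and $\mu\in(0,1)$. Put $n=1$.

**Step 1.** Form

$$w_n=x_n+\alpha_n(x_n-x_{n-1}),\qquad y_n=P_C(w_n-\lambda_nAw_n),\qquad z_n=y_n+\lambda_n(Aw_n-Ay_n).$$

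**Step 2.** Put $x_{n+1}=\beta_nf(x_n)+(1-\beta_n)z_n$ and

$$\lambda_{n+1}=\begin{cases}\min\left\{\lambda_n,\ \dfrac{\mu\|w_n-y_n\|}{\|Aw_n-Ay_n\|}\right\},&Aw_n\ne Ay_n,\\[2mm] \lambda_n,&Aw_n=Ay_n.\end{cases}$$

Increase $n$ by one and repeat from Step 1.

In [1], the algorithm stops if $y_n=w_n$, in which case $y_n\in S$ by (4). We let it run on, so our result covers in particular every infinite run of the original algorithm.

**Lemma 3.2.** *Assume (A1)–(A3) and fix $\nu\in(\mu,1)$. Then $\lambda_n\to\lambda$ for some $\lambda>0$, and there is $N$ such that, for all $n\ge N$,*

$$\|z_n-y_n\|\le\nu\|w_n-y_n\|, \tag{8}$$

$$\lambda_n\langle Aq,y_n-q\rangle\le\langle w_n-z_n,y_n-q\rangle,\quad\forall\, q\in C, \tag{9}$$

$$(1-\nu^2)\|w_n-y_n\|^2\le\|w_n-p\|^2-\|z_n-p\|^2. \tag{10}$$

**Proof.** The sequence $\{\lambda_n\}$ is nonincreasing and, by (A3), bounded below by $\min\{\lambda_1,\mu/L\}$. Hence it has a positive limit and $\lambda_n/\lambda_{n+1}\to1$. The step size rule gives $\|z_n-y_n\|\le\mu(\lambda_n/\lambda_{n+1})\|w_n-y_n\|$, so (8) holds for large $n$.

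Since $w_n-z_n=(w_n-\lambda_nAw_n-y_n)+\lambda_nAy_n$, inequality (4) and then (A2) give

$$\langle w_n-z_n,y_n-q\rangle\ge\lambda_n\langle Ay_n,y_n-q\rangle\ge\lambda_n\langle Aq,y_n-q\rangle,$$

which is (9). Finally, expanding both squares about $y_n$, we have

$$\|w_n-p\|^2-\|z_n-p\|^2=\|w_n-y_n\|^2-\|z_n-y_n\|^2+2\langle w_n-z_n,y_n-p\rangle.$$

By (9), the last term is at least $2\lambda_n\langle Ap,y_n-p\rangle$, which is nonnegative because $p\in S$ and $y_n\in C$. Now (8) yields (10). □

We can now prove [1, Theorem 3.7].

**Theorem 3.3.** *Under (A1)–(A3) and (6), the sequence $\{x_n\}$ of Algorithm 3.1 converges strongly to the unique point $p\in VI(C,A)$ satisfying $p=P_{VI(C,A)}f(p)$.*

**Proof.** Put

$$d_n=\|x_n-p\|,\qquad s_n=\|w_n-p\|-\|z_n-p\|.$$

By (10), $s_n\ge0$ for $n\ge N$. Fix $\varepsilon>0$ and $0<\delta<(1-k)\varepsilon$.

It suffices to prove (3), that is, $d_{n+1}\le\max\{\varepsilon,d_n-\delta\beta_n\}$ from some index $n_0$ on. Indeed, since $\sum\beta_n=\infty$, the nonnegative sequence $\{d_n\}$ cannot drop by $\delta\beta_n$ at every step. Hence $d_m\le\varepsilon$ for some $m>n_0$, and (3) then keeps $d_n\le\varepsilon$ for all $n\ge m$.

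Suppose that (3) fails. Then there is an infinite set $J$ of indices $n\ge N$ with

$$d_{n+1}>\varepsilon\quad\text{and}\quad d_n<d_{n+1}+\delta\beta_n. \tag{11}$$

From now on $n\in J$, and all bounds and limits are taken along $J$. Take the inner product of

$$x_{n+1}-p=\beta_ng+\beta_n(f(x_n)-f(p))+(1-\beta_n)(z_n-p)$$

with the unit vector $u_n=(x_{n+1}-p)/d_{n+1}$. Using $\|z_n-p\|=\|w_n-p\|-s_n\le d_n+\beta_ne_n-s_n$, and then (11), we get

$$\begin{aligned}d_{n+1}&\le\beta_n\langle g,u_n\rangle+\beta_nkd_n+(1-\beta_n)(d_n+\beta_ne_n-s_n)\\&\le(1-(1-k)\beta_n)\,d_{n+1}+\beta_n\big(\langle g,u_n\rangle+\delta+e_n\big)-(1-\beta_n)s_n.\end{aligned}$$

Rearranging gives

$$(1-k)\,d_{n+1}+\frac{1-\beta_n}{\beta_n}\,s_n\ \le\ \langle g,u_n\rangle+\delta+e_n. \tag{12}$$

The right-hand side is bounded, and both terms on the left are nonnegative. So $d_{n+1}$ is bounded and $s_n\to0$. By (11), $x_n$ is bounded, and hence so are $f(x_n)$, $w_n$, and (as $s_n\ge0$) $z_n$. Thus (10) gives

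$$(1-\nu^2)\|w_n-y_n\|^2\le s_n\big(\|w_n-p\|+\|z_n-p\|\big)\to0.$$

Moreover, $z_n-y_n\to0$ by (8), and $x_{n+1}-z_n=\beta_n(f(x_n)-z_n)\to0$. After passing to an infinite subset of $J$, the sequences $w_n$, $y_n$, $z_n$, and $x_{n+1}$ therefore have a common weak limit $y$. It lies in $C$ because $y_n\in C$.

Since $w_n-z_n\to0$ and $y_n$ is bounded, the limit of (9) is $\lambda\langle Aq,y-q\rangle\le0$ for every $q\in C$. So $y\in S$ by (5), and (7) gives

$$\langle g,x_{n+1}-p\rangle\to\langle g,y-p\rangle\le0.$$

As $d_{n+1}>\varepsilon$, it follows that $\limsup\langle g,u_n\rangle\le0$. Then (12) yields $(1-k)\varepsilon\le\delta$, contrary to the choice of $\delta$. □

**Remark 3.4.** Inequality (12) replaces three parts of [1]: the boundedness induction in Lemma 3.4, the residual estimate in Lemma 3.6, and the recursion (22)–(24), together with their five auxiliary constants. The second paragraph of the proof replaces the sequence lemma [1, Lemma 2.5]. Inequality (9) serves both for Tseng's estimate and for identifying the weak limit, so [1, Lemma 3.5] is not needed either.

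We turn to the second algorithm of [1]. Conditions (B1)–(B4) of that paper amount to the following.

(B) $C=\{x\in H:h(x)\le0\}$, where $h:H\to\mathbb R$ is convex and weakly lower semicontinuous, and $\partial h$ is everywhere nonempty and bounded on bounded sets. At step $n$, one chooses $\xi_n\in\partial h(w_n)$ and sets

$$C_n=\{x\in H:h(w_n)+\langle\xi_n,x-w_n\rangle\le0\}\supset C.$$

**Algorithm 3.5** ([1, Algorithm 3.8]). Run Algorithm 3.1 with $P_{C_n}$ in place of $P_C$.

Now $y_n$ may lie outside $C$, so $\langle Ap,y_n-p\rangle$ may be negative. Its nonnegativity is used in [1, (11)], and that estimate is carried over to the second algorithm without justification. We make it an explicit hypothesis.

**Theorem 3.6.** *Assume (A1)–(A3), (B), and (6). Suppose also that the iterates of Algorithm 3.5 satisfy*

$$\langle Ap,y_n-p\rangle\ge0\quad\text{for all large }n, \tag{13}$$

*as is the case when $Ap=0$. Then $x_n\to p$.*

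**Proof.** Inequality (9) remains valid because $C\subset C_n$. The proofs above used $y_n\in C$ exactly twice. The first use was to obtain (13), which is now assumed. The second was to show that the weak limit $y$ lies in $C$. Along $J$, the sequence $w_n$ is bounded and $w_n-y_n\to0$, so $y_n\in C_n$ gives

$$h(w_n)\le\|\xi_n\|\,\|w_n-y_n\|\to0.$$

Since $w_n\rightharpoonup y$, weak lower semicontinuity yields $h(y)\le0$. The rest of the proof is unchanged. □

## 4 A counterexample

Theorem 3.13 of [1] asserts the conclusion of Theorem 3.6 without (13). The following example shows that this condition cannot simply be dropped.

**Example 4.1.** Let $H=\mathbb R$, $h(x)=|x|$, $A\equiv-1$, and $f\equiv-1$. Then $C=S=\{0\}$ and $p=0$. Take

$$\alpha_n=0,\qquad\beta_n=\frac1{n+2},\qquad\lambda_1=1,\qquad x_0=x_1=1,$$

and any $\mu\in(0,1)$. Conditions (A1)–(A3), (B), and (6) all hold. We have $w_n=x_n$ and, since $A$ is constant, $\lambda_n=1$ and $z_n=y_n=P_{C_n}(x_n+1)$.

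Suppose that $x_n>0$. Then $C_n=(-\infty,0]$, so $y_n=0$ and $x_{n+1}=-\beta_n<0$. At the next step $C_{n+1}=[0,\infty)$, so $y_{n+1}=1-\beta_n$ and

$$x_{n+2}=-\beta_{n+1}+(1-\beta_{n+1})(1-\beta_n)=\frac{n}{n+3}>0.$$

By induction, these formulas hold for every odd $n$, and the stopping test $y_n=w_n$ is never met. The odd iterates tend to $1$ and the even iterates tend to $0$. Hence $\{x_n\}$ does not converge.

## 5 Conclusion

The main theorem of [1] follows, under its original hypotheses, from Tseng's estimate, Minty's lemma, and inequality (12). Boundedness is needed only at the indices where the descent property (3) fails, and there (12) supplies it. The half-space variant can diverge under the hypotheses of [1], but the same proof gives its strong convergence when (13) holds.
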